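\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}

\title{Talagrand's Convolution Bound on the Boolean Cube\\ by Induction on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiang and Zhang \cite{XZ} established Talagrand's convolution conjecture up to
a factor \(\log\log\eta\). Lu, Guo and Fang \cite{LGF} then removed this
factor, and Shaposhnikov \cite{Sha} found a short martingale proof. We show
that the bound follows from a direct induction on the dimension, which uses two
scalar inequalities and the triangle inequality in the plane. No coupling,
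martingale, stopping time, change of measure or entropy estimate is needed. For
the uniform measure \(\mu\) on \(\cube\), the heat operator \(P_\tau\) with
\(\tau>0\), and any \(f\ge0\), the induction gives
\[
  \mu\{P_\tau f>\eta\|f\|_1\}
  \le \sqrt{\frac{2}{1-e^{-\tau}}}\;\frac{1}{\eta\sqrt{1+\log\eta}},
  \qquad \eta\ge1.
\]
\end{abstract}

\tableofcontents

\section{Introduction}

Talagrand's convolution problem \cite{Tal89} concerns how much Markov's
inequality improves once a function on the Boolean cube has been smoothed by
noise. Fix \(\tau>0\) and put
\[
  p=\frac{1+e^{-\tau}}2,\qquad q=\frac{1-e^{-\tau}}2,
\]
so that \(p+q=1\) and \(p>q>0\). The heat operator flips each coordinate
independently with probability \(q\):
\begin{equation}\label{eq:kernel}
  P_\tau f(x)=\sum_{z\in\cube}p^{\,n-d(x,z)}q^{\,d(x,z)}f(z),
\end{equation}
where \(d\) is the Hamming distance. We write \(\mu\) for the uniform
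probability measure, \(\E\) for the average under \(\mu\), and
\(\|f\|_1=\E|f|\). The bound predicted by Talagrand for \(f\ge0\) is
\begin{equation}\label{eq:conj}
  \mu\{P_\tau f>\eta\|f\|_1\}\le\frac{C_\tau}{\eta\sqrt{\log\eta}},
  \qquad\eta>1,
\end{equation}
with \(C_\tau\) depending on \(\tau\) alone.

The Gaussian version was settled first, in the successive works of Ball, Barthe,
Bednorz, Oleszkiewicz and Wolff \cite{BBBOW}, Eldan and Lee \cite{EL}, and
Lehec \cite{Leh}. On the cube, Chen \cite{Chen} used a perturbed reverse-heat
coupling to obtain \eqref{eq:conj} for \(\eta>e^3\) with an additional factor
\((\log\log\eta)^{3/2}\). Xiang and Zhang \cite{XZ} localized his argument, and
their main theorem is
\begin{equation}\label{eq:XZ}
  \mu\{P_\tau f>\eta\|f\|_1\}
  \le C_\tau\frac{\log\log\eta}{\eta\sqrt{\log\eta}},\qquad\eta>e^3.
\end{equation}
Lu, Guo and Fang \cite{LGF} proved \eqref{eq:conj} by changing the coupling,
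and Marsh \cite{Mar} extended their method to products of irreducible finite
Markov chains.

The simplest earlier proof that we know of is Shaposhnikov's
\cite[Section~3]{Sha}, which takes three steps. First, with \(\|f\|_1=1\), the
Doob martingale of \(P_\tau f\) is stopped when it reaches \(\eta\), so that the
sum \(M\) of its relative increments is at least \(\log\eta\) on
\(\{P_\tau f>\eta\}\). Second, after a change of measure on an enlarged space,
a discrete integration by parts compares \(M\) with an auxiliary martingale
\(S\). Third, the second moment of \(S\) is bounded by a stopped energy, which
is controlled through an entropy inequality and a bound on the overshoot.

The present note replaces these constructions by one inequality about the level
set \(A=\{P_\tau f>1\}\), Proposition~\ref{prop:level}, which implies
\[
  \mu(A)\sqrt{\log\frac{e}{\mu(A)}}\le\frac{\|f\|_1}{\sqrt q}.
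\]
Both sections of \(A\) are level sets of the same kind in one dimension less, so
the inequality can be proved by induction. The pattern of the induction, a
two-point inequality followed by the triangle inequality, comes from the
isoperimetric theorems of Talagrand \cite{Tal93} and especially Bobkov
\cite{Bob}. The sign observation which starts the proof of
Lemma~\ref{lem:sections} is taken from \cite{Sha}. The bound \eqref{eq:conj} is
known, and our contribution is the proof, which relies on no outside result.

\subsection{Preliminaries}

We need two identities for the heat operator and two inequalities for real
numbers. From now on \(P=P_\tau\). The symbols \(P\), \(\mu\) and \(\E\) are
used in every dimension, including \(n=0\), where the cube is one point and
\(P\) is the identity.

\subsubsection*{Elementary heat identities}

The kernel in \eqref{eq:kernel} is nonnegative and symmetric, and its rows sum
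to one. Hence \(0\le P\1_A\le1\) for every set \(A\), and
\begin{equation}\label{eq:symmetric}
  \E[g\,Pf]=\E[f\,Pg].
\end{equation}
In particular \(\E Pf=\E f\). For \(n\ge1\), write a point of the cube as
\((s,y)\), with \(s=\pm1\) and \(y\in\{-1,1\}^{n-1}\). Summing over the first
coordinate in \eqref{eq:kernel} gives
\begin{equation}\label{eq:split}
  (Pg)(s,\cdot)=P\bigl[p\,g(s,\cdot)+q\,g(-s,\cdot)\bigr].
\end{equation}

\subsubsection*{Two scalar inequalities}

Define two functions on \([0,1]\) by
\[
  \psi(u)=\sqrt{1+\frac{4p}{q}\,u(1-u)},\qquad
  J(a)=a\sqrt{\log(e/a)},\quad J(0)=0.
\]
Note that \(1\le\psi\le\sqrt{1+p/q}=1/\sqrt q\). The first lemma bounds the
concavity of \(\psi\) from below, and the second bounds the concavity of \(J\)
from above.

\begin{lemma}[Gain for \(\psi\)]\label{lem:psi}
For \(u,v\in[0,1]\),
\[
  \psi(pu+qv)^2\ge\bigl(p\psi(u)+q\psi(v)\bigr)^2+4p^2(u-v)^2.
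\]
\end{lemma}

\begin{proof}
Since \(pu^2+qv^2-(pu+qv)^2=pq(u-v)^2\), the left side equals
\(p\psi(u)^2+q\psi(v)^2+4p^2(u-v)^2\). Now use the convexity of the square.
\end{proof}

\begin{lemma}[Loss for \(J\)]\label{lem:J}
For \(a_+,a_-\in[0,1]\) and \(a=(a_++a_-)/2\),
\[
  J(a)^2\le\Bigl(\frac{J(a_+)+J(a_-)}2\Bigr)^2+(a_+-a_-)^2.
\]
\end{lemma}

\begin{proof}
We may assume \(a>0\). Write \(a_\pm=a(1\pm t)\) and \(\ell=\log(e/a)\), so that
\(|t|\le1\le\ell\). From \(\log(1\pm t)\le\pm t\) we get
\(J(a_\pm)\ge a(1\pm t)\sqrt{\ell\mp t}\), which also holds if \(a_\pm=0\).
Expanding the square and using \(\sqrt{\ell^2-t^2}\ge\ell-t^2\), we find
\begin{align*}
  \Bigl(\frac{J(a_+)+J(a_-)}2\Bigr)^2
  &\ge\frac{a^2}{2}\Bigl[(1+t^2)\ell-2t^2+(1-t^2)\sqrt{\ell^2-t^2}\Bigr]\\
  &\ge a^2\Bigl(\ell-\frac32t^2\Bigr)
  =J(a)^2-\frac38(a_+-a_-)^2.\qedhere
\end{align*}
\end{proof}

\subsection{The main result and reduction to a level-set inequality}

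\begin{theorem}[Talagrand's convolution bound]\label{thm:main}
Let \(\tau>0\), \(n\ge1\) and \(f:\cube\to[0,\infty)\). Then, for all
\(\eta\ge1\),
\[
  \mu\{P_\tau f>\eta\|f\|_1\}
  \le\sqrt{\frac{2}{1-e^{-\tau}}}\;\frac1{\eta\sqrt{1+\log\eta}}.
\]
\end{theorem}

This contains \eqref{eq:conj}. It also contains \eqref{eq:XZ}, because
\(\log\log\eta>1\) for \(\eta>e^3\). We derive it from the following statement,
which is the one suited to induction.

\begin{proposition}[Level-set inequality]\label{prop:level}
Let \(n\ge0\), \(f:\cube\to[0,\infty)\) and \(A=\{Pf>1\}\). Then
\[
  J(\mu(A))\le\E\bigl[f\,\psi(P\1_A)\bigr].
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:level}]
If \(f\equiv0\), the set in the theorem is empty. Otherwise scale \(f\) so that
\(\E f=1/\eta\); the set is then \(A=\{Pf>1\}\). Markov's inequality gives
\(\mu(A)\le1/\eta\). Since \(\psi\le1/\sqrt q\), it follows that
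\[
  \mu(A)\sqrt{1+\log\eta}\le J(\mu(A))
  \le\E\bigl[f\,\psi(P\1_A)\bigr]\le\frac1{\eta\sqrt q}.\qedhere
\]
\end{proof}

\paragraph{Organization.}
Section~\ref{sec:sections} compares the two sections of \(A\), and
Section~\ref{sec:proof} carries out the induction.
Section~\ref{sec:discussion} contains comments that the proof does not use.

\section{The two sections of a level set}\label{sec:sections}

Let \(n\ge1\), \(f\ge0\) and \(A=\{Pf>1\}\). For \(s=\pm1\), abbreviated to
\(\pm\) in subscripts, define on \(\{-1,1\}^{n-1}\)
\[
  f_s=p\,f(s,\cdot)+q\,f(-s,\cdot),\qquad
  A_s=\{y:(s,y)\in A\},\qquad
  h_s=P\1_{A_s}.
\]
Put \(a_s=\mu(A_s)\), so that \(\mu(A)=(a_++a_-)/2\). Applying
\eqref{eq:split} to \(f\) and to \(\1_A\) gives
\begin{equation}\label{eq:sections}
  A_s=\{Pf_s>1\},\qquad (P\1_A)(s,\cdot)=p\,h_s+q\,h_{-s}.
\end{equation}

\begin{lemma}[Comparison of the sections]\label{lem:sections}
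Let \(V(s,y)=2p\,|h_+(y)-h_-(y)|\). Then
\[
  |a_+-a_-|\le\E[fV].
\]
\end{lemma}

\begin{proof}
Fix \(s\). Since \(Pf_s>1\) on \(A_s\) and \(Pf_s\le1\) off \(A_s\), we have
\[
  (Pf_s-1)(\1_{A_s}-\1_{A_{-s}})\ge0
\]
at every point. Averaging and using \eqref{eq:symmetric}, we obtain
\[
  a_s-a_{-s}\le\E\bigl[(\1_{A_s}-\1_{A_{-s}})\,Pf_s\bigr]
  =\E\bigl[f_s\,(h_s-h_{-s})\bigr]\le\E[fV].
\]
The last step holds because
\(0\le f_s\le p\,\bigl(f(1,\cdot)+f(-1,\cdot)\bigr)\).
\end{proof}

\section{Proof of the level-set inequality}\label{sec:proof}

\begin{proof}[Proof of Proposition~\ref{prop:level}]
For \(n=0\), the function \(f\) is a number. If \(f\le1\), the left side is
\(J(0)=0\). If \(f>1\), it is \(J(1)=1<f\psi(1)\).

Let \(n\ge1\) and assume the proposition in dimension \(n-1\). With the notation
of Section~\ref{sec:sections}, put
\[
  U(s,y)=p\,\psi(h_s(y))+q\,\psi(h_{-s}(y)).
\]
By the first identity in \eqref{eq:sections}, the induction hypothesis applies
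to \(f_s\) and \(A_s\). Collecting the coefficients of \(\psi(h_+)\) and
\(\psi(h_-)\), we get
\begin{equation}\label{eq:U}
  \E[fU]=\frac{\E[f_+\psi(h_+)]+\E[f_-\psi(h_-)]}2
  \ge\frac{J(a_+)+J(a_-)}2.
\end{equation}
The second identity in \eqref{eq:sections} and Lemma~\ref{lem:psi} give
\(\psi(P\1_A)\ge\sqrt{U^2+V^2}\). As \(f\ge0\), we conclude that
\begin{align*}
  \E\bigl[f\,\psi(P\1_A)\bigr]
  &\ge\E\sqrt{(fU)^2+(fV)^2}\\
  &\ge\sqrt{(\E[fU])^2+(\E[fV])^2}
    &&\text{(triangle inequality in \(\mathbb R^2\))}\\
  &\ge\sqrt{\Bigl(\frac{J(a_+)+J(a_-)}2\Bigr)^2+(a_+-a_-)^2}
    &&\text{(by \eqref{eq:U} and Lemma~\ref{lem:sections})}\\
  &\ge J(\mu(A))
    &&\text{(by Lemma~\ref{lem:J}).}
\end{align*}
This completes the induction, and with it the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Where the simplification enters.}
Two features are shared with \cite{Sha}. The sign inequality in
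Lemma~\ref{lem:sections}, which is the usual Neyman--Pearson comparison, is the
one behind inequality~(2) there. The identity in Lemma~\ref{lem:psi} is the law
of total variance for one coordinate, and it corresponds to the orthogonality of
increments in \cite[Lemma~3.2]{Sha}.

The difference lies in the source of the logarithm. In \cite{Sha} it comes from
following \(P_\tau f\) up to the height \(\eta\). This calls for the stopping
time, the two martingales and the entropy estimate, and the result is the
quotient of an upper bound of order \(\sqrt{\log\eta}\) by a lower bound of
order \(\log\eta\). Here the logarithm comes from the measure of \(A\), through
Lemma~\ref{lem:J} alone. The number \(\eta\) does not occur in the induction, so
there is nothing to stop.

We have chosen plain formulas over the best constant. With \(\kappa=p/q\), the
constant in Theorem~\ref{thm:main} is \(\sqrt{1+\kappa}\), whereas \cite{Sha}
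obtains \eqref{eq:conj} with \(\sqrt\kappa\).

\paragraph{Origin of the square root.}
Letting \(a_+-a_-\to0\) shows that a smooth function satisfying the inequality
of Lemma~\ref{lem:J} must obey \(-JJ''\le4\). For
\(J_\beta(a)=a(\log(e/a))^\beta\) with \(\beta>0\),
\[
  -J_\beta(a)J_\beta''(a)\sim\beta\,\bigl(\log(e/a)\bigr)^{2\beta-1},
  \qquad a\to0.
\]
Thus \(\beta=1/2\) is the largest admissible exponent. The same mechanism
underlies Bobkov's inequality \cite{Bob}, where the Gaussian isoperimetric
profile \(I\) satisfies \(-II''=1\). Two-point inequalities of this type also
give lower bounds for dyadic square functions of indicators; see Alpay and
Ivanisvili \cite{AI}.

\end{document}
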